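# The exact existence range for a system of generalized nonlinear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Guo, Liu and Kang proved that a system of two variational inequalities over a closed convex subset of a real Hilbert space $H$ is uniquely solvable under a contraction condition $\theta<1$. From the constants in their Lipschitz and monotonicity hypotheses we form two numbers $\Lambda\le\Theta\le\theta$. For $\dim H\ge2$, we prove that the system has a solution for all data satisfying these hypotheses if and only if $\Lambda<1$ and either $\dim H<\infty$ or $\Theta\le1$. The condition $\Lambda<1$ allows $\theta$ to be arbitrarily large and the solution set to be disconnected. In finite dimension, the existence theorem needs only continuity, linear growth and a condition at infinity. For the class of pairs of $\mu$-strongly monotone, $L$-Lipschitz mappings on $\mathbb R^n$, $n\ge2$, the exact condition on the two parameters of the system is $1/\alpha+1/\beta>L^2/\mu$.

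*2020 Mathematics Subject Classification.* 47J20, 49J40, 47H10.

*Key words and phrases.* System of variational inequalities, existence, recession cone, scaled relative graph, sharp condition.

## 1. Introduction and preliminaries

Variational inequalities describe constrained equilibria in optimization, mechanics and economics. On an unbounded set their solvability usually rests on a contraction, on monotonicity with coercivity, or on a topological argument with an a priori bound; see [7, 9].

For the systems of two inequalities introduced by Verma [16], the first route has been the usual one. Wu, Liu, Shim and Kang [17] and Li, Guo, Liu and Kang [12] extended his results to more general mappings. Relaxed cocoercive variants were studied by Chang, Lee and Chan [5] and by Ke and Ma [11]. Ceng, Wang and Yao [4] treated a nonexpansive case, assuming that a solution exists. Finer tools for composed mappings are now available, such as conical averagedness [2, 8] and the scaled relative graph [14]. Costea [6] obtained existence for other coupled systems, with coercivity assumptions on unbounded sets.

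In this paper we determine exactly when the hypotheses of [12] guarantee a solution, in every Hilbert space of dimension at least two. The main point is that both inequalities are posed over the *same* set. This gives an inequality for two projections onto one cone (Lemma 2.2), and hence an a priori bound. In finite dimension the bound yields existence far beyond the range of uniqueness. It also goes beyond every argument that uses only the firm nonexpansiveness of the two projections (Remark 2.3). The passage from a bound at infinity to existence is classical [7, 9]. The encoding of operator inequalities by plane sets is taken from [14], and the weighting in Theorem 2.2 is in the spirit of diagonal stability [1].

Let $H\ne\{0\}$ be a real Hilbert space, $K\subseteq H$ a nonempty closed convex set, $f,g\in H$ and $\alpha,\beta>0$. Given $A,B,C,D:H\to H$ and $M,N:H\times H\to H$, the problem of [12] asks for $x,y\in K$ with

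$$
\begin{cases}
\langle \alpha(M(Ay,By)-f)+x-y,\;u-x\rangle\ge0,\\
\langle \beta(N(Cx,Dx)-g)+y-x,\;u-y\rangle\ge0,
\end{cases}\qquad \forall u\in K. \tag{1.1}
$$

For two mappings $S,T:H\to H$, it contains the system

$$
\begin{cases}
\langle \alpha(Sy-f)+x-y,\;u-x\rangle\ge0,\\
\langle \beta(Tx-g)+y-x,\;u-y\rangle\ge0,
\end{cases}\qquad \forall u\in K. \tag{1.2}
$$

With $f=g=0$ this is the problem of [4], and with $S=T$ as well it is that of [16].

We use the following known results. Here $P_K$ is the metric projection and $\chi$ is the Kuratowski measure of noncompactness. A continuous mapping $F$ that is bounded on bounded sets is *condensing* if $\chi(F(X))<\chi(X)$ for every bounded $X$ with $\chi(X)>0$.

**Lemma 1.1.** *A point $x\in K$ equals $P_Ku$ if and only if $\langle u-x,k-x\rangle\le0$ for all $k\in K$. Moreover, $\|P_Ku-P_Kv\|^2\le\langle u-v,P_Ku-P_Kv\rangle$ for all $u,v\in H$.*

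**Lemma 1.2.** *Let $\Omega$ be a nonempty bounded closed convex subset of a Hilbert space $X$.*

(a) ([15]) *Every condensing mapping $\Omega\to\Omega$ has a fixed point.*

(b) ([3]) *If $W:X\to X$ is monotone and continuous, there is $x\in\Omega$ with $\langle Wx,u-x\rangle\ge0$ for all $u\in\Omega$.*

**Definition 1.1.** Fix positive constants $a,b,c,d,m_1,m_2,n_1,n_2,p,h,r$ and $q\in(0,1)$. The mappings in (1.1) are *admissible* if:

(1) $A,B,C,D$ are Lipschitz with constants $a,b,c,d$;

(2) $M$ and $N$ are Lipschitz in the $j$th argument with constants $m_j$ and $n_j$, for $j=1,2$;

(3) for all $x,y,u\in H$,

$$
\begin{aligned}
\langle M(Ax,u)-M(Ay,u),x-y\rangle&\ge p\|x-y\|^2,\\
\langle M(u,Bx)-M(u,By),x-y\rangle&\ge-q\|M(u,Bx)-M(u,By)\|\,\|x-y\|,\\
\langle N(Cx,u)-N(Cy,u),x-y\rangle&\ge h\|x-y\|^2-r\|Cx-Cy\|^2.
\end{aligned}
$$

These conditions force $p\le am_1$ and $h-c^2r\le cn_1$, which we assume throughout. Theorem 2.1 of [12] states that, for admissible mappings, (1.1) has a unique solution if

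$$
\theta:=\sqrt{1-2\alpha(p-bm_2q)+\alpha^2(am_1+bm_2)^2}\,\Big(\sqrt{1-2\beta(h-c^2r)+\beta^2c^2n_1^2}+\beta dn_2\Big)<1 .
$$

**Definition 1.2.** Write $\Delta(\mu,L)=\{s\in\mathbb C:\operatorname{Re}s\ge\mu,\ |s|\le L\}$ and

$$
\Delta_1=\Delta(p,am_1),\quad \Delta_2=\Delta(-qbm_2,bm_2),\quad \Delta_3=\Delta(h-c^2r,cn_1),\quad \Delta_4=\Delta(-dn_2,dn_2).
$$

The sets $R_1=1-\alpha(\Delta_1+\Delta_2)$ and $R_2=1-\beta(\Delta_3+\Delta_4)$ are compact, convex and invariant under conjugation. Put

$$
\Lambda=\max_{z\in R_1,\,w\in R_2}\operatorname{Re}(z\bar w),\qquad
\Theta=\max_{z\in R_1,\,w\in R_2}\frac{|z||w|+\operatorname{Re}(z\bar w)}2 . \tag{1.3}
$$

**Definition 1.3** (cf. [14]). For $y\ne0$ and $u\in H$, let $u^\perp$ be the component of $u$ orthogonal to $y$, and set

$$
\zeta(y,u)=\frac{\langle u,y\rangle}{\|y\|^2}+i\,\frac{\|u^\perp\|}{\|y\|}.
$$

A mapping $U:H\to H$ has *linear growth* if $\sup_y\|Uy\|/(1+\|y\|)<\infty$. In that case $\Gamma(U)$ denotes the nonempty compact set of all limits of sequences $\zeta(y_n,Uy_n)$ with $\|y_n\|\to\infty$. For two such mappings, put

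$$
\Lambda(U,V)=\max\{\operatorname{Re}(z\bar w):z\in\Gamma(U),\ w\in\Gamma(V)\}.
$$

Note that $|\zeta(y,u)|=\|u\|/\|y\|$ and $|\zeta(y,u)-\zeta(y,u')|\le\|u-u'\|/\|y\|$.

**Definition 1.4.** Let $K_\infty=\{e\in H:K+e\subseteq K\}$ be the recession cone of $K$. We call $K$ *asymptotically conical* if $\operatorname{dist}(x,K_\infty)=o(\|x\|)$ as $\|x\|\to\infty$ in $K$.

Bounded sets and translates of closed convex cones have this property. So does every boundedly compact $K$, and hence every $K$ when $\dim H<\infty$. Indeed, let $k,x_n\in K$ and $\|x_n\|\to\infty$. The points $k+(x_n-k)/\|x_n-k\|$ eventually lie in $K$, so a subsequence converges to some $k+e$. Then $k+te\in K$ for all $t\ge0$. Thus $e\in K_\infty$, and $\operatorname{dist}(x_n,K_\infty)=o(\|x_n\|)$ along that subsequence.

## 2. Main results

**Lemma 2.1.** *Put $Uy=y-\alpha(M(Ay,By)-f)$ and $Vx=x-\beta(N(Cx,Dx)-g)$. Then* (1.1) *is equivalent to*

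$$
x=P_KUy,\qquad y=P_KVx. \tag{2.1}
$$

*For admissible mappings, $U$ and $V$ are Lipschitz and*

$$
\zeta(y-y',Uy-Uy')\in R_1,\qquad \zeta(x-x',Vx-Vx')\in R_2 \tag{2.2}
$$

*whenever $y\ne y'$ and $x\ne x'$. Moreover, $\Gamma(U)\subseteq R_1$, $\Gamma(V)\subseteq R_2$ and $\Lambda(U,V)\le\Lambda\le\Theta\le\theta$.*

*Proof.* The equivalence follows from Lemma 1.1, and Lipschitz continuity is immediate. Put $e=y-y'$ and

$$
s_1=\zeta\big(e,M(Ay,By)-M(Ay',By)\big),\qquad s_2=\zeta\big(e,M(Ay',By)-M(Ay',By')\big).
$$

Admissibility gives $s_j\in\Delta_j$. The number $\zeta(e,Uy-Uy')$ has real part $1-\alpha\operatorname{Re}(s_1+s_2)$, and its imaginary part lies in $[0,\alpha\operatorname{Im}(s_1+s_2)]$. It therefore lies on the segment from $1-\alpha(s_1+s_2)$ to its conjugate, and so in $R_1$. The same argument applies to $V$.

Taking $y'=0$ gives $\operatorname{dist}(\zeta(y,Uy),R_1)\le\|U0\|/\|y\|$. Hence $\Gamma(U)\subseteq R_1$, and likewise $\Gamma(V)\subseteq R_2$. Finally, the two factors of $\theta$ bound $|z|$ on $R_1$ and $|w|$ on $R_2$, respectively. $\square$

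The next lemma applies, in particular, when $x$ and $y$ are the projections of $u$ and $v$ onto one closed convex cone.

**Lemma 2.2.** *Let $x,y,u,v$ be vectors in a real Hilbert space, with $x,y\ne0$ and*

$$
\langle u-x,x\rangle=\langle v-y,y\rangle=0,\qquad \langle u-x,y\rangle\le0,\qquad\langle v-y,x\rangle\le0 .
$$

*Then $\operatorname{Re}\big(\zeta(y,u)\overline{\zeta(x,v)}\big)\ge1$.*

*Proof.* Dividing $x,u$ by $\|x\|$ and $y,v$ by $\|y\|$ changes neither the hypotheses nor the product. So let $\|x\|=\|y\|=1$, and put

$$
\tau=\langle x,y\rangle,\quad \nu=\sqrt{1-\tau^2},\quad \xi=-\langle u-x,y\rangle\ge0,\quad \eta=-\langle v-y,x\rangle\ge0 .
$$

The real parts of $\zeta(y,u)$ and $\zeta(x,v)$ are $\tau-\xi$ and $\tau-\eta$, and their imaginary parts are nonnegative. If $\nu=0$, then $y=\pm x$ and $\xi=\eta=0$, which gives the claim.

If $\nu>0$, then $(x-\tau y)/\nu$ is a unit vector orthogonal to $y$, and $\langle u,x-\tau y\rangle=\nu^2+\tau\xi$. Hence $\operatorname{Im}\zeta(y,u)\ge|\nu^2+\tau\xi|/\nu$. Similarly, $\operatorname{Im}\zeta(x,v)\ge|\nu^2+\tau\eta|/\nu$. Therefore

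$$
\operatorname{Re}\big(\zeta(y,u)\overline{\zeta(x,v)}\big)\ge(\tau-\xi)(\tau-\eta)+\frac{(\nu^2+\tau\xi)(\nu^2+\tau\eta)}{\nu^2}=1+\frac{\xi\eta}{\nu^2}\ge1.\qquad\square
$$

**Lemma 2.3.** *Let $U,V:H\to H$ have linear growth, let $K_n$ be closed convex sets with a common point $k$, and let $t_n\in[0,1]$. Suppose that*

$$
x_n=P_{K_n}u_n,\quad y_n=P_{K_n}v_n,\quad u_n=Uy_n,\quad v_n=V(t_nx_n),\quad \rho_n:=\|x_n\|\to\infty .
$$

*Along a subsequence, $t_n\to t\in(0,1]$ and the Gram matrices of $\rho_n^{-1}(x_n,y_n,u_n,v_n)$ converge to that of four vectors $x,y,u,v\in\mathbb R^4$. These satisfy $x,y\ne0$, $\zeta(y,u)\in\Gamma(U)$, $\zeta(x,v)\in t\,\Gamma(V)$ and*

$$
\langle u,x\rangle\ge\|x\|^2,\qquad\langle v,y\rangle\ge\|y\|^2 . \tag{2.3}
$$

*If $\Lambda(U,V)<1$, at least one inequality in* (2.3) *is strict.*

*Proof.* Since $\|P_{K_n}e\|\le\|e\|+2\|k\|$ for all $e$, there is $\gamma>0$ such that

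$$
\max\{\|x_n\|,\|u_n\|\}\le\gamma(1+\|y_n\|),\qquad \max\{\|y_n\|,\|v_n\|\}\le\gamma(1+t_n\rho_n).
$$

Thus the four normalized sequences are bounded, $\liminf\|y_n\|/\rho_n\ge1/\gamma$, and $\liminf t_n\ge1/\gamma^2$. Pass to a subsequence on which $t_n$ and the Gram matrices converge. The limit matrix is positive semidefinite, so it is the Gram matrix of vectors $x,y,u,v\in\mathbb R^4$, with $x,y\neq0$.

The function $\zeta$ depends continuously on the Gram matrix of its arguments. Hence

$$
\zeta(y,u)=\lim\zeta(y_n,Uy_n)\in\Gamma(U),\qquad \zeta(x,v)=\lim t_n\,\zeta(t_nx_n,V(t_nx_n))\in t\,\Gamma(V).
$$

Apply Lemma 1.1 to both projections with the test point $k$, divide by $\rho_n^2$ and pass to the limit. This gives (2.3).

Since $x_n$ and $y_n$ lie in the same set, each is also a test point for the other projection. In the limit,

$$
\langle u-x,y\rangle\le\langle u-x,x\rangle,\qquad\langle v-y,x\rangle\le\langle v-y,y\rangle .
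$$

If both inequalities in (2.3) are equalities, Lemma 2.2 applies and gives $t\Lambda(U,V)\ge1$. Then $\Lambda(U,V)\ge1$. $\square$

Our first theorem assumes neither Lipschitz continuity nor monotonicity.

**Theorem 2.1.** *Let $U,V:H\to H$ be continuous mappings of linear growth with $\Lambda(U,V)<1$. Suppose that $K$ is asymptotically conical and $F=P_KUP_KV$ is condensing. Then the solution set of* (2.1) *is nonempty and compact.*

*The assumptions on $K$ and $F$ hold whenever $K$ is boundedly compact. In particular, if $\dim H<\infty$ and $\Lambda<1$, then* (1.1) *has a nonempty compact solution set for all admissible mappings and all $K,f,g$.*

*Proof.* We first show that
$$Z=\{x\in H:x=F(tx)\text{ for some }t\in[0,1]\}$$
is bounded. Otherwise we obtain sequences as in Lemma 2.3, with $K_n=K$. Pass to the subsequence given there, and choose $e_n\in K_\infty$ with $\|x_n-e_n\|=o(\rho_n)$. As $x_n+e_n\in K$, Lemma 1.1 gives $\langle u_n-x_n,e_n\rangle\le0$. Consequently,

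$$
\langle u_n-x_n,x_n\rangle\le\|u_n-x_n\|\,\|x_n-e_n\|=o(\rho_n^2).
$$

So the first inequality in (2.3) is an equality. The same argument applies to $y_n$, whose norm is comparable to $\rho_n$, and makes the second an equality. This contradicts Lemma 2.3.

Let $\Omega$ be a closed ball centred at $0$ that contains $Z$ in its interior. The mapping $P_\Omega F$ is condensing, so it has a fixed point $x_0\in\Omega$. Then $x_0=tFx_0$ for some $t\in(0,1]$, and therefore $Fx_0=F(tFx_0)$. Thus $Fx_0\in Z\subseteq\Omega$, which gives $x_0=Fx_0$.

The set $\operatorname{Fix}F\subseteq Z$ is closed, bounded and equal to its image under $F$. Since $F$ is condensing, it is compact. The solution set of (2.1) is $\{(x,P_KVx):x\in\operatorname{Fix}F\}$, so it is nonempty and compact.

If $K$ is boundedly compact, it is asymptotically conical, and $F$ maps bounded sets to relatively compact sets. The last assertion follows from Lemma 2.1. $\square$

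*Remark 2.1.* Theorem 2.1 also covers sets that are not boundedly compact. For example, let $K$ be a translate of a closed convex cone, as in an obstacle problem. Then $F$ is condensing if $U$ and $V$ are compact continuous perturbations of Lipschitz mappings whose Lipschitz constants have product less than $1$.

We next remove all assumptions on $K$. We shall use the identity

$$
2\operatorname{Re}(ze^{-i\psi})\operatorname{Re}(we^{-i\psi})=\operatorname{Re}(z\bar w)+\operatorname{Re}(zwe^{-2i\psi}). \tag{2.4}
$$

**Theorem 2.2.** *Let $H$ be arbitrary and let the mappings be admissible. If $\Lambda<1$ and $\Theta\le1$, then* (1.1) *has a solution for all $K,f,g$. If $\Theta<1$, the solution is unique.*

*Proof.* For $\tau\in[-1,1]$ and $j=1,2$, put

$$
\sigma_j(\tau)=\max_{z\in R_j}\big(\tau\operatorname{Re}z+\sqrt{1-\tau^2}\operatorname{Im}z\big).
$$

Identity (2.4), with $\tau=\cos\psi$, gives $\sigma_1(\tau)\sigma_2(\tau)\le\Theta$. If $x,y\ne0$ and $\zeta(y,u)\in R_j$, splitting $u$ and $x$ along $y$ and its orthogonal complement gives

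$$
\langle u,x\rangle\le\sigma_j(\tau)\|x\|\|y\|,\qquad\text{where }\tau=\frac{\langle x,y\rangle}{\|x\|\|y\|}. \tag{2.5}
$$

The functions $\sigma_j$ are concave. Indeed, $\sigma_1(\tau)-\tau$ and $\sigma_2(\tau)-\tau$ are positive combinations of functions

$$
\omega(\tau)=\max_{s\in\Delta(\mu,L)}\big(-\tau\operatorname{Re}s+\sqrt{1-\tau^2}\operatorname{Im}s\big),
$$

where we may take $|\mu|\le L$. We have $\omega(\tau)=L$ for $\tau\le-\mu/L$, and

$$
\omega(\tau)=-\mu\tau+\sqrt{L^2-\mu^2}\sqrt{1-\tau^2}\qquad\text{for }\tau\ge-\mu/L.
$$

The last expression is concave and attains its maximum $L$ at $-\mu/L$. So $\omega$ is concave.

It follows that the set of $(\xi_1,\xi_2)\in\mathbb R^2$ with $\xi_1\le\sigma_1(\tau)$ and $\xi_2\le\sigma_2(\tau)$ for some $\tau$ is convex. Since $\Theta\le1$, it misses the open convex set $\{\xi_1,\xi_2>0,\ \xi_1\xi_2>1\}$. Separation gives $\lambda_1,\lambda_2\ge0$, not both zero, with

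$$
\lambda_1\sigma_1(\tau)+\lambda_2\sigma_2(\tau)\le2\sqrt{\lambda_1\lambda_2},\qquad\forall\tau\in[-1,1]. \tag{2.6}
$$

Each $R_j$ has interior points, so $\sigma_j(1)+\sigma_j(-1)>0$. Hence (2.6) forces $\lambda_1,\lambda_2>0$.

Define $W(x,y)=(\lambda_1(x-Uy),\lambda_2(y-Vx))$ on $H\times H$. For two points with difference $(\delta x,\delta y)$, relations (2.2), (2.5) and (2.6) give

$$
\langle\delta W,(\delta x,\delta y)\rangle\ge\lambda_1\|\delta x\|^2+\lambda_2\|\delta y\|^2-2\sqrt{\lambda_1\lambda_2}\,\|\delta x\|\|\delta y\|\ge0 .
$$

This also holds if $\delta x=0$ or $\delta y=0$, because the cross terms then vanish. So $W$ is monotone.

Fix $k\in K$ and put $K_n=\{x\in K:\|x-k\|\le n\}$. Lemma 1.2(b) on $K_n\times K_n$ yields

$$x_n=P_{K_n}Uy_n,\qquad y_n=P_{K_n}Vx_n.$$

Suppose that $\|x_n\|\to\infty$. By Lemma 2.3 with $t_n=1$ and by (2.5), the limit vectors satisfy

$$
\|x\|^2\le\langle u,x\rangle\le\sigma_1(\tau)\|x\|\|y\|,\qquad \|y\|^2\le\langle v,y\rangle\le\sigma_2(\tau)\|x\|\|y\|. \tag{2.7}
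$$

Since $\sigma_1(\tau)\sigma_2(\tau)\le1$, all these inequalities are equalities. This contradicts the last assertion of Lemma 2.3.

Hence $(x_n,y_n)$ has a bounded subsequence, and for some $n$ we have $\|x_n-k\|<n$ and $\|y_n-k\|<n$. A local minimizer of a convex function on $K$ is a global minimizer. Thus $x_n=P_KUy_n$ and $y_n=P_KVx_n$.

Finally, two distinct solutions of (2.1) differ in both components. By Lemma 1.1, (2.2) and (2.5), their differences and the corresponding differences of $U$ and $V$ satisfy (2.7). This forces $\Theta\ge1$. $\square$

We turn to necessity, starting with a planar example.

**Lemma 2.4.** *Let $z,w\in\mathbb C$ have nonnegative imaginary parts and satisfy $\operatorname{Re}(z\bar w)\ge1$. There is $e=e^{i\psi}$, $0\le\psi\le\pi$, such that for $K=\{\xi e+\eta:\xi,\eta\ge0\}$ the system*

$$
x=P_K(zy+e),\qquad y=P_K(\bar wx+1) \tag{2.8}
$$

*has no solution.*

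*Proof.* Let $\varphi_1,\varphi_2\in[0,\pi]$ be the arguments of $z,w$, and put

$$\kappa_1=|z|\cos(\varphi_1-\psi),\qquad \kappa_2=|w|\cos(\varphi_2-\psi).$$

Choose the least $\psi\in[0,\min\{\varphi_1,\varphi_2\}]$ for which $\kappa_1,\kappa_2\ge0$ and $\kappa_1\kappa_2\ge1$. It exists because the right endpoint qualifies. Then $\kappa_1,\kappa_2>0$, and $\kappa_1\kappa_2=1$ if $\psi>0$.

Suppose that $(x,y)$ solves (2.8). We show that $x=\xi e$ and $y=\eta$, where $\xi,\eta$ are real, are nonnegative unless $\psi=\pi$, and satisfy

$$
\xi=\kappa_1\eta+1,\qquad\eta=\kappa_2\xi+1. \tag{2.9}
$$

This is impossible: it implies $(1-\kappa_1\kappa_2)\xi=\kappa_1+1>0$, while either $\kappa_1\kappa_2=1$, or $\kappa_1\kappa_2>1$ and $\xi\ge0$.

For $\psi=0$ we have $K=[0,\infty)$, and for $\psi=\pi$ we have $K=\mathbb R$. In both cases (2.9) is immediate. Let $0<\psi<\pi$. The reflection $u\mapsto e\bar u$ preserves $K$ and exchanges its edges. Consequently $(e\bar y,e\bar x)$ solves (2.8) with $z$ and $w$ interchanged. We refer to this as the symmetry.

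Write $y=|y|e^{i\varphi}$ with $0\le\varphi\le\psi$, and put $u=zy+e$. Since $0\le\varphi_1+\varphi-\psi\le\pi$,

$$
\operatorname{Im}(\bar eu)=|z||y|\sin(\varphi_1+\varphi-\psi)\ge0. \tag{2.10}
$$

So $u$ is not interior to $K$, and $x=P_Ku$ lies on an edge. By symmetry, so does $y$.

Suppose that $x$ is a positive real number. Then $u=x-i\delta$ with $\delta\ge0$, and (2.10) reads $-x\sin\psi-\delta\cos\psi\ge0$. Hence $\cos\varphi_1\le\cos\psi<0$, and

$$0<x=\operatorname{Re}(zy)+\cos\psi<\operatorname{Re}(zy).$$

This excludes $y\in[0,\infty)$. Thus $y=|y|e\ne0$, and

$$|x|<|z|\cos(\varphi_1+\psi)\,|y|\le\kappa_1|y|.$$

Now $e\bar y$ is a positive real number, so the symmetry gives $|y|<\kappa_2|x|$. This contradicts $\kappa_1\kappa_2=1$.

Therefore $x=\xi e$ with $\xi\ge0$, and by symmetry $y=\eta\ge0$. Each projection in (2.8) then equals the projection onto the edge containing it, which gives (2.9). $\square$

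The examples will be realized by admissible mappings as follows. Write $H=H_0\oplus H_1$, where $H_0$ is the real space underlying a complex Hilbert space. For $s\in\mathbb C$, let $J_s$ act as multiplication by $s$ on $H_0$ and by $|s|$ on $H_1$. Then

$$\|J_sx\|=|s|\|x\|,\qquad \langle J_sx,x\rangle\ge(\operatorname{Re}s)\|x\|^2.$$

Take $s_j\in\Delta_j$ with $|s_2|=bm_2$, and a mapping $G:H\to H_0$ with Lipschitz constant at most $dn_2-|s_4|$. By the two relations above, the mappings

$$
\begin{gathered}
A=aI,\quad B=bI,\quad C=cI,\quad D=dI,\\
M(x,y)=J_{s_1}(x/a)+J_{s_2}(y/b),\qquad N(x,y)=J_{\bar s_3}(x/c)+J_{\bar s_4}(y/d)+G(y/d)
\end{gathered} \tag{2.11}
$$

are admissible. With $z=1-\alpha(s_1+s_2)$ and $w=1-\beta(s_3+s_4)$, they give

$$
Uy=zy+\alpha f,\qquad Vx=\bar wx-\beta Gx+\beta g\qquad(x,y\in H_0). \tag{2.12}
$$

Both maxima in (1.3) are attained with $|s_2|=bm_2$. Indeed, the maximized functions are convex in $s_2$, and $\Delta_2$ is the convex hull of its circular arc.

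**Theorem 2.3.** *If $\dim H\ge2$ and $\Lambda\ge1$, there are linear admissible mappings, a closed convex cone $K$ of dimension at most two, and $f,g\in H$ for which* (1.1) *has no solution.*

*Proof.* Use (2.11) with $H_0=\mathbb C$, $G=0$ and $\operatorname{Re}(z\bar w)\ge1$. By conjugating $(s_1,s_2)$ or $(s_3,s_4)$, we can make $\operatorname{Im}z$ and $\operatorname{Im}w$ nonnegative without decreasing $\operatorname{Re}(z\bar w)$. Take $K$ and $e$ from Lemma 2.4, and put $f=e/\alpha$ and $g=1/\beta$. Then (2.1) is (2.8). $\square$

**Theorem 2.4.** *Let $\Theta>1$. Let $Q$ be a nonempty bounded closed convex subset of a real Hilbert space $E$, and let $\Phi:Q\to Q$ be Lipschitz. Suppose that $H$ contains a subspace isometric to $E\oplus E\oplus\mathbb R^2$. Then there are admissible mappings, a bounded $K$ and $f,g\in H$ for which the solution set of* (1.1) *is the image of $\operatorname{Fix}\Phi$ under an affine similarity of $E$ into $H\times H$.*

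*Proof.* Choose $s_1,\dots,s_4$ as above attaining $\Theta$. Shrink $s_4$ slightly, so that $|s_4|<dn_2$ and still $|z||w|+\operatorname{Re}(z\bar w)>2$. Put

$$\kappa_1=\operatorname{Re}(ze^{-i\psi}),\qquad \kappa_2=\operatorname{Re}(we^{-i\psi}).$$

By (2.4), some real $\psi$ gives $\kappa_1\kappa_2>1$. Adding $\pi$ if necessary makes both factors positive. Now increase $\psi$ until the product first equals $1$, which happens before either factor vanishes. Thus $\kappa_1,\kappa_2>0$ and $\kappa_1\kappa_2=1$.

Let $H_0=E_{\mathbb C}\oplus\mathbb C$, where $E_{\mathbb C}$ is the complexification of $E$. Put $e_0=(0,1)$ and

$$
K_1=(e^{i\psi}Q)\times\{1\},\qquad K_2=(\kappa_2Q)\times\{-1\},\qquad K=\operatorname{conv}(K_1\cup K_2).
$$

The sets $K_1,K_2$ are convex and weakly compact, so $K$ is bounded and closed. For $x\in H$ with component $x'$ in $E_{\mathbb C}$, put $\Pi x=P_Q\operatorname{Re}(e^{-i\psi}x')$. The mapping $\Pi$ is nonexpansive. Hence, for small $\varepsilon\in(0,1)$, we may use in (2.11)

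$$
Gx=-\frac{\varepsilon\kappa_2}{\beta}\big(\Phi(\Pi x)-\Pi x,\;0\big).
$$

For all $u$ in a given bounded set and all sufficiently large $\lambda$, we have

$$
P_K(u+\lambda e_0)=P_{K_1}u,\qquad P_K(u-\lambda e_0)=P_{K_2}u. \tag{2.13}
$$

To see this, let $x=P_{K_1}u$ and $k=(1-t)k_1+tk_2$, with $k_j\in K_j$ and $t\in[0,1]$. Then

$$
\langle u+\lambda e_0-x,k-x\rangle\le t\big(\|u-x\|\operatorname{diam}K-2\lambda\big)\le0
$$

for large $\lambda$, and Lemma 1.1 applies. The second identity is proved in the same way.

Take $\alpha f=\lambda e_0$ and $\beta g=-\lambda e_0$, with $\lambda$ so large that (2.13) holds for all $u=zy$ and $u=\bar wx-\beta Gx$ with $x,y\in K$. By (2.12), the solutions of (2.1) are exactly the pairs $x=(e^{i\psi}\xi,1)$, $y=(\eta,-1)$ with $\xi\in Q$ and

$$
\xi=P_Q(\kappa_1\eta),\qquad \eta=P_{\kappa_2Q}\big(\kappa_2((1-\varepsilon)\xi+\varepsilon\Phi\xi)\big).
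$$

Since $Q$ is convex and $\kappa_1\kappa_2=1$, both projections act as the identity here. The equations therefore reduce to $\xi=\Phi\xi$ and $\eta=\kappa_2\xi$. $\square$

We can now state the characterization.

**Theorem 2.5.** *Let $\dim H\ge2$, and fix $\alpha,\beta$ and the constants of Definition* 1.1. *The following statements are equivalent:*

(a) *the system* (1.1) *has a solution for all admissible mappings, all nonempty closed convex $K\subseteq H$ and all $f,g\in H$;*

(b) *$\Lambda<1$, and either $\dim H<\infty$ or $\Theta\le1$.*

*Proof.* Theorems 2.1 and 2.2 show that (b) implies (a). By Theorem 2.3, (a) implies $\Lambda<1$.

It remains to exclude (a) when $\dim H=\infty$ and $\Theta>1$. On the closed unit ball of $\ell^2$, consider the following variant of Kakutani's mapping [10]:

$$
\Phi(\xi_1,\xi_2,\dots)=(1-\|\xi\|,\xi_1,\xi_2,\dots).
$$

It is a Lipschitz self-mapping of the ball. A fixed point would have equal coordinates and so would be $0$, but $\Phi(0)\ne0$. Theorem 2.4 now gives admissible data without a solution. $\square$

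**Corollary 2.1.** *Let $2\le\dim H<\infty$ and $0<\mu\le L$. The system* (1.2) *has a solution for all $K,f,g$ and all $\mu$-strongly monotone, $L$-Lipschitz mappings $S,T$ if and only if*

$$
\frac1\alpha+\frac1\beta>\frac{L^2}{\mu}. \tag{2.14}
$$

*In particular, if $\alpha\le\mu/L^2$, every $\beta>0$ is allowed.*

*Proof.* Put $U=I-\alpha(S-f)$ and $V=I-\beta(T-g)$. As in Lemma 2.1, $\Gamma(U)\subseteq1-\alpha\Delta(\mu,L)$ and $\Gamma(V)\subseteq1-\beta\Delta(\mu,L)$. For $s,t\in\Delta(\mu,L)$,

$$
\operatorname{Re}\big((1-\alpha s)(1-\beta\bar t)\big)\le1-(\alpha+\beta)\mu+\alpha\beta L^2 .
$$

The right side is less than $1$ exactly when (2.14) holds, and then Theorem 2.1 applies.

Equality holds for $s=t=\mu-i\sqrt{L^2-\mu^2}$. If (2.14) fails, take $H_0=\mathbb C$, $S=J_s$ and $T=J_{\bar s}$. Lemma 2.4, with $z=1-\alpha s$, $w=1-\beta s$, $f=e/\alpha$ and $g=1/\beta$, gives a system without a solution. $\square$

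*Remark 2.2.* The region $\Lambda<1$ can be much larger than the region $\Theta\le1$. Put

$$
\mu_1=p-bm_2q,\quad \mu_2=h-c^2r-dn_2,\quad \ell_1=am_1+bm_2,\quad \ell_2=cn_1+dn_2 .
$$

Expanding the product in (1.3) gives $\Lambda\le1-\alpha\mu_1-\beta\mu_2+\alpha\beta\ell_1\ell_2$. So $\Lambda<1$ whenever

$$
\frac{\mu_2}{\alpha}+\frac{\mu_1}{\beta}>\ell_1\ell_2 .
$$

If $\mu_1,\mu_2>0$ and $\alpha\le\mu_2/(\ell_1\ell_2)$, this holds for every $\beta>0$. On the other hand, fix $\alpha$, a nonzero $t\in\Delta_3+\Delta_4$, and $z\in R_1$ outside the ray $[0,\infty)t$. Then

$$
\theta\ge\Theta\ge\frac\beta2\big(|z||t|-\operatorname{Re}(z\bar t)\big)-|z|\longrightarrow\infty\qquad(\beta\to\infty).
$$

When $\Lambda<1<\Theta$, the conclusion "nonempty and compact" is best possible. Let $Z\subseteq\mathbb R^k$ be any nonempty compact set, $Q\supseteq Z$ a closed ball of positive radius, and $\xi_0\in Z$. As in [13], $Z$ is the fixed point set of the Lipschitz self-mapping

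$$\Phi\xi=\xi+\frac{\operatorname{dist}(\xi,Z)}{\operatorname{diam}Q}(\xi_0-\xi)$$

of $Q$. By Theorem 2.4, a similar copy of $Z$ is the solution set of an admissible system with $H=\mathbb R^{2k+2}$.

*Remark 2.3.* It is essential that both inequalities use the same set. If $\Theta\ge1$, choose $z,w$ attaining $\Theta$ and, as in the proof of Theorem 2.4, an angle $\psi$ with $\kappa_1,\kappa_2>0$ and $\kappa_1\kappa_2=1$. Replace the two projections in (2.8) by those onto the lines $\mathbb Re^{i\psi}$ and $\mathbb R$. The resulting system is (2.9), which has no solution. Thus any existence criterion in terms of $\alpha,\beta$ and the constants of Definition 1.1 that remains valid for two arbitrary firmly nonexpansive mappings in place of $P_K$ must imply $\Theta<1$.

*Remark 2.4.* Since $\Lambda\le\Theta\le\theta$, Theorem 2.2 contains Theorem 2.1 of [12], including its uniqueness assertion. Theorem 2.5 replaces $\theta<1$ by the weakest condition on the same constants that guarantees existence. The necessity statements concern the full classes of mappings considered here; subclasses, such as $S=T$ in (1.2), may allow more parameters. We make no claim that the algorithms of [12] converge in the enlarged range.
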